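\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Att}{\mathsf{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\title{The Minimax Error of Differentially Private Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

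\begin{document}
\maketitle

\begin{abstract}
Attention weights in a large language model are computed from embeddings that may be confidential. Gao, Song, Yang and Zhou asked how accurately the $n\times n$ attention matrix can be released with differential privacy (DP). For logits bounded by $r<0.1$, they obtained entrywise error $O(r)$, assuming a lower bound on the spectrum and a sensitivity polynomially small in $n$.

We remove these assumptions and determine the optimal error up to a factor $O(\log^{5/2}n)$, for pure and approximate DP and for all values of the data parameters. In the usual range of approximate DP, our bounds match up to a constant. The main new ingredient is a pure DP algorithm that estimates \emph{every} entry of a Gram matrix with error only polylogarithmic in the dimension. Previous pure DP estimators reach this accuracy on average over the entries. Our algorithm does not run in polynomial time.
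\end{abstract}

\section{INTRODUCTION}

Large language models are built on attention \cite{vsp17}, which turns the pairwise inner products of token embeddings into a row-stochastic matrix of weights. These models now process medical, legal and financial text. The weights reveal inner products of private vectors, so it is natural to release them under differential privacy \cite{dmns06}.

Gao, Song, Yang and Zhou \cite{gsyz23} formulated this problem and gave a first algorithm, which replaces the logit matrix $XX^\top$ by the empirical covariance of Gaussian samples. Their theorem needs well-conditioned data, very close neighbors and $\delta>0$. Its error does not decrease with the sensitivity, and it comes with no lower bound.

Private covariance estimation has since been settled under pure DP in every Schatten norm \cite{n23,dn25,dnm26}. Attention calls for a different guarantee. One bad logit distorts its weight exponentially and can take over a whole row, so we need to control the largest entry of the error. This paper finds the best possible guarantee of that kind, up to logarithmic factors.

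\subsection{Key Definitions}

We use the model of \cite{gsyz23}, without its spectral assumption. As in the proofs of that paper, $\|A\|_\infty$ is the largest absolute value of an entry of $A$.

\begin{definition}[Attention matrix]
Let $f\in\{\exp,\cosh\}$ act entrywise. For $A\in\R^{n\times n}$, set $\D(A):=\diag(f(A){\bf 1}_n)$ and $\Att(A):=\D(A)^{-1}f(A)$.
\end{definition}

\begin{definition}[Datasets and neighbors]
Let $\cX$ be the set of $X\in\R^{n\times d}$ with $\|XX^\top\|_\infty\le r$ and $\|X_{*,j}\|_2\le\alpha$ for all $j\in[d]$. Two members of $\cX$ are neighbors if they differ in only one column, by a vector of Euclidean norm at most $\beta$.
\end{definition}

We assume $n\ge2$, $\beta\le2\alpha$ and $r\le d\alpha^2$. The last two conditions lose nothing, because lowering $\beta$ to $2\alpha$ or $r$ to $d\alpha^2$ changes neither $\cX$ nor the neighbor relation.

\begin{definition}[Differential privacy \cite{dmns06,dr14}]
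An algorithm $\cM$ is $(\epsilon,\delta)$-DP if $\Pr[\cM(X)\in O]\le e^\epsilon\Pr[\cM(\wt X)\in O]+\delta$ for all neighbors $X,\wt X$ and all events $O$. The case $\delta=0$ is called pure DP.
\end{definition}

\subsection{Our Result}

With the convention $\log(1/0)=\infty$, the optimal error is governed by
\begin{align}\label{eq:rate}
\cR:=\min\Big\{\,r,\ \ \sqrt{\frac{r\alpha\beta}{\epsilon}},\ \ \min\{\alpha,\sqrt r\}\cdot\frac{\beta}{\epsilon}\cdot\sqrt{\min\{n,\log(1/\delta)\}}\,\Big\}.
\end{align}

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $f=\exp$, $r\le1$, $\epsilon\le0.1$ and $0\le\delta\le\epsilon^2$. Consider the least entrywise error with which an $(\epsilon,\delta)$-DP algorithm can release $\Att(XX^\top)$, with probability $2/3$ for every $X\in\cX$. This error is
\begin{align*}
\Omega(\cR/n)\qquad\text{and}\qquad O(\cR\log^{5/2}(n)/n).
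\end{align*}
\end{theorem}

The formal theorem also covers $\cosh$, and it covers every $r>0$ in multiplicative error. In a wide range of $\delta>0$ it is tight up to a constant.

\paragraph{Comparison with \cite{gsyz23}.}
Their error bound is $4(1+\epsilon+2r)r$. It assumes $XX^\top\succeq\eta I$ with $\eta<r<0.1$, and their other hypotheses imply $\alpha\beta\sqrt{\log(1/\delta)}/\epsilon<\epsilon\eta/n^{3/2}$. Under these hypotheses our error is $O(\epsilon r\sqrt{\log n}/n^{5/2})$. That gain already follows from Gaussian noise and a careful treatment of the normalization. More generally, the third term of \eqref{eq:rate} is attained by adapting known mechanisms. Our contributions are the algorithm for the second term and the lower bound for the whole expression.

\paragraph{Comparison with later work.}
Take $\delta=0$, $r=1$, $\beta=\alpha$ and $d=\lceil n/\alpha^2\rceil$, and suppose that $\tau:=\epsilon/\alpha^2\in[1,n]$. The table gives the bound on the largest logit error that follows from each method, without logarithmic factors.
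\begin{center}
\begin{tabular}{lc}
\hline
Method & Largest logit error\\
\hline
General pure DP query release \cite{f26} & $n/\sqrt\tau$\\
Optimal Schatten-norm release \cite{dnm26} & $n/\tau$\\
Nuclear-norm noise \cite{dn25}, analyzed entrywise & $\sqrt n/\tau$\\
This paper (upper and lower bound) & $1/\sqrt\tau$\\
\hline
\end{tabular}
\end{center}
The first three bounds improve on the trivial error $1$ only when $\tau$ exceeds $\sqrt n$. Ours does so once $\tau$ exceeds a constant times $\log^5n$.

\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:main} states the main theorem and derives it from results proved in the appendix. Section~\ref{sec:tech} explains the ideas behind those results. Section~\ref{sec:conclusion} lists what remains open.

\section{RELATED WORK}\label{sec:related}

\subsection{Private Attention and Similarity Release}
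Besides \cite{gsyz23}, Liang, Shi, Song and Zhou \cite{lssz24} study private attention. They build data structures for cross-attention queries, which is a different task. Cohen-Addad et al.\ \cite{cdemz24} and Razeghi and Rahimi \cite{rr26} release Gram matrices by adding Gaussian noise and projecting. Their Gram matrix bounds are in Frobenius norm and need $\delta>0$. Kenthapadi et al.\ \cite{kkmm13} add noise after a random projection, and we use their method when $\alpha>\sqrt r$.

\subsection{Private Covariance Estimation}
Gaussian perturbation of a covariance matrix is analyzed in \cite{dttz14}. Under pure DP, Nikolov \cite{n23} obtained the optimal Frobenius error. D'Orsi and Novikov \cite{dn25} analyzed the $K$-norm mechanism \cite{ht10} for the nuclear norm. The closest result to ours is by d'Orsi, Novikov and McKelvie \cite{dnm26}, who give optimal rates in all Schatten norms with an efficient algorithm. In our notation, the Frobenius bounds of \cite{dn25,dnm26} say that the root mean square error of an entry is $O(\sqrt{r\alpha\beta/\epsilon})$. We obtain this accuracy for all entries at once, up to logarithms.

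\subsection{Query Release and the Exponential Mechanism}
Fitzsimons \cite{f26} proved the conjectured square-root rate for worst-case error in pure DP query release, and Zou \cite{z26} gave a polynomial-time mechanism with a square-root rate. These bounds grow with the logarithm of the size of the data universe, which here is at least linear in $n$.

Both stages of our algorithm are exponential mechanisms \cite{mt07}. Their scores charge for the distance to an input on which a candidate would be accurate. This idea comes from the inverse sensitivity mechanism \cite{ad20} and from the distance-penalized envelope of \cite{f26}. Private refinement over several scales appears in \cite{bbns19}. Weighting candidates by description length is classical \cite{bc91}, and Moran and Yan \cite{my26} also add a structural term to the score of an exponential mechanism.

\section{PRELIMINARY}\label{sec:prelim}

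\subsection{Notations}
We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, and $A_{i,*}$ for row $i$. The sets $B_2$ and $B_\infty$ are the unit balls of $\ell_2$ and $\ell_\infty$. A vector is $s$-sparse if it has at most $s$ nonzero entries. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a failure probability $\gamma\in(0,1/3]$, put
\begin{align*}
a:=\min\{\alpha,\sqrt r\},\qquad b:=\beta/\epsilon,\qquad L:=\log(1/\delta),\qquad \ell:=\log(4n/\gamma)\ge\log(12n)>3.
\end{align*}
Let $\cK_r:=\{A\in\R^{n\times n}:A\succeq0,\ A_{i,i}\le r\text{ for all }i\}$, which contains $XX^\top$ for all $X\in\cX$. Let $\kappa_{\exp}:=1$ and $\kappa_{\cosh}:=\min\{1,r\}$. Multiplicative error is measured by $\dist(P,Q):=\max_{i,j}|\log(P_{i,j}/Q_{i,j})|$, which we take to be infinite if some entry is not positive.

\begin{definition}
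An algorithm $\cM$ with matrix input is \emph{$\theta$-stable} if $\Pr[\cM(A)\in O]\le e^{\theta\|A-A'\|_*}\Pr[\cM(A')\in O]$ for all inputs $A,A'$ and all events $O$.
\end{definition}

As with pure DP, the parameters $\theta$ add under adaptive composition.

\subsection{Previous Tools}

\begin{fact}[Sensitivity]\label{fac:sens}
Neighbors satisfy $\|XX^\top-\wt X\wt X^\top\|_F\le\|XX^\top-\wt X\wt X^\top\|_*\le2\alpha\beta$.
\end{fact}
Indeed, if $x$ and $\wt x$ are the differing columns, the difference is $x(x-\wt x)^\top+(x-\wt x)\wt x^\top$.

\begin{fact}[Gaussian mechanism \cite{dr14}]\label{fac:gauss}
Let $\epsilon,\delta\in(0,0.1]$. Adding independent $\mathcal N(0,4s^2L/\epsilon^2)$ noise to each coordinate of a function of $\ell_2$-sensitivity $s$ is $(\epsilon,\delta)$-DP.
\end{fact}

\begin{fact}[Exponential mechanism \cite{mt07}]\label{fac:em}
Let $\pi$ be a positive summable function on a countable set $\Omega$. Let $F_A:\Omega\to[0,\infty)$ satisfy $|F_A(w)-F_{A'}(w)|\le\frac\theta2\|A-A'\|_*$. Then sampling $w$ with probability proportional to $\pi(w)e^{-F_A(w)}$ is $\theta$-stable. If $\Omega$ is finite, $\pi$ is constant and $\min F_A=0$, then $\Pr[F_A(w)>\log|\Omega|+u]\le e^{-u}$.
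\end{fact}

\begin{fact}[Powers--St{\o}rmer inequality \cite{ps70}]\label{fac:ps}
If $A,A'\succeq0$, then $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*$.
\end{fact}

\begin{fact}[Matrix deviation inequality, Theorem 9.1.1 in \cite{v18}]\label{fac:dev}
Let $G\in\R^{k\times m}$ and $g\in\R^m$ have independent standard Gaussian entries. For every bounded set $\mathcal T\subset\R^m$,
\begin{align*}
\E\sup_{x\in\mathcal T}\big|\|Gx\|_2-\sqrt k\|x\|_2\big|\le C\,\E\sup_{x\in\mathcal T}|\langle g,x\rangle|.
\end{align*}
\end{fact}

\begin{fact}[Dual Sudakov inequality \cite{pt86}, for the seminorm $\|Yx\|_\infty$]\label{fac:sud}
If $Y$ has $n$ rows, each of Euclidean norm at most $\rho$, then $YB_2$ is covered by at most $\exp(C\rho^2\log(2n)/t^2)$ translates of $tB_\infty$.
\end{fact}

\begin{fact}[Smoothness of $\ell_p$, Example 5.11 in \cite{b17}]\label{fac:smooth}
For $p\ge2$, the function $g(x)=\|x\|_p^2$ is continuously differentiable, and $g(x+y)\le g(x)+\langle\nabla g(x),y\rangle+(p-1)g(y)$.
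\end{fact}

\section{MAIN RESULT}\label{sec:main}

Define
\begin{align}\label{eq:U}
\cU:=\min\big\{\,r,\ \ \sqrt{r\alpha b}\,\ell^{5/2},\ \ ab\sqrt{L\ell},\ \ ab\sqrt n\,\ell\,\big\}\ \le\ \cR\,\ell^{5/2}.
\end{align}
Algorithm~\ref{alg:main} has one branch for each term. The choice of branch depends only on public parameters.

\begin{algorithm}[ht]
\caption{Private attention}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{PrivateAttention}{$X$}
\State $A\gets XX^\top$, \ $\theta\gets r/(4\alpha b)$
\If{the first term attains the minimum in \eqref{eq:U}}
\State $\wh A\gets0$
\ElsIf{the second term attains it}
\State $\cC\gets\textsc{RowList}(A/r,\theta)$ \Comment{Theorem~\ref{thm:list}}
\State $\wh A\gets r\cdot\textsc{MatchRows}(A/r,\cC,\theta)$ \Comment{Theorem~\ref{thm:match}}
\Else
\State Compute $\wh A$ by Lemma~\ref{lem:approx} (third term) or Lemma~\ref{lem:pure} (fourth term)
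\EndIf
\State $B\gets$ a minimizer of $\|B-\wh A\|_\infty$ over $\cK_r$
\State \Return $B$ and $\Att(B)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main result]\label{thm:main}
Let $n\ge2$, $0<\beta\le2\alpha$ and $0<r\le d\alpha^2$. Let $\epsilon\in(0,0.1]$, $\delta\in[0,0.1]$, $\gamma\in(0,1/3]$ and $f\in\{\exp,\cosh\}$. Write $A=XX^\top$.
\begin{itemize}
\item {\bf Part 1.} Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP and outputs a positive semidefinite $B$. For every $X\in\cX$, with probability at least $1-\gamma$,
\begin{align*}
\|A-B\|_\infty\le C\,\cU\qquad\text{and}\qquad\dist(\Att(A),\Att(B))\le C\kappa_f\,\cU.
\end{align*}
If $r\le1$, then on the same event $\|\Att(A)-\Att(B)\|_\infty\le C\kappa_f\,\cU/n$.

\item {\bf Part 2.} Suppose that $\delta\le\epsilon^2$. If $f=\cosh$, suppose also that $d\ge3n\lceil r/\alpha^2\rceil$. For every $(\epsilon,\delta)$-DP algorithm $\cM$, there is an $X\in\cX$ with
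\begin{align*}
\Pr[\dist(\cM(X),\Att(A))\ge c\kappa_f\cR]>1/3.
\end{align*}
If $r\le1$, the same statement holds for the event $\|\cM(X)-\Att(A)\|_\infty\ge c\kappa_f\cR/n$.

\item {\bf Part 3.} Suppose in addition that $\log n\le L\le\sqrt n$ and $\alpha\beta L\le\epsilon r$. Then Part 2 holds with $ab\sqrt{L\log n}$ in place of $\cR$. This matches Part 1, at $\gamma=1/3$, up to a constant.
\end{itemize}
When $d\ge3n\lceil r/\alpha^2\rceil$, Parts 2 and 3 hold even if $\cX$ is restricted to datasets with $XX^\top\succeq\frac r4I$.
\end{theorem}

\begin{proof}
{\bf Proof of Part 1.} We show that each branch is private and gives $\|\wh A-A\|_\infty\le C\,\cU$ with probability at least $1-\gamma$. This is clear for the first branch. For the last two it is Lemmas~\ref{lem:approx} and~\ref{lem:pure}.

Suppose the second term is the minimum. It is at most the first, so $\theta\ge\ell^5/4\ge1$. It is at most the fourth, so $\sqrt{r\alpha b}\le\alpha b\sqrt n$, and hence $\theta\le n$. By Theorems~\ref{thm:list} and~\ref{thm:match}, the two calls together are $2\theta$-stable as a function of $A/r$. By Fact~\ref{fac:sens}, the privacy loss is at most $2\theta\cdot2\alpha\beta/r=\epsilon$. The same two theorems give, with probability at least $1-\gamma$,
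\begin{align*}
\frac{\|\wh A-A\|_\infty}{r}\le C\Big(\frac{\ell^{5/2}}{\sqrt\theta}+\frac{\ell^{3/2}\sqrt{\theta/\ell^2+\ell}}{\theta}\Big)\le\frac{C\ell^{5/2}}{\sqrt\theta}.
\end{align*}
Since $r/\sqrt\theta=2\sqrt{r\alpha b}$, this is the required bound.

The matrix $B$ is obtained by post-processing. Since $A\in\cK_r$, we have $\|B-A\|_\infty\le2\|\wh A-A\|_\infty$. Lemma~\ref{lem:error} gives the bounds on the attention matrix.

{\bf Proof of Part 2.} We apply Lemma~\ref{lem:choose}, in the notation of Appendix~\ref{app:lower}. Take $\mu=\log2$ and $s_0=\lfloor\min\{n-1,L\}\rfloor\ge\frac12\min\{n,L\}$. For $s\le s_0$ we have $|\cS_s|\ge2^s$ and $L\ge s$, so $H_s\ge\mu s$. The lemma gives an $s$ with $\xi_s\ge c\cR$, and Lemma~\ref{lem:packing} finishes the proof.

{\bf Proof of Part 3.} Here $n\ge L^2\ge\log^2100>21$. Take $\mu=\frac14\log n$ and $s_0=\lfloor L/\log n\rfloor\le\sqrt n$. For $s\le s_0$ we have $|\cS_s|\ge((n-1)/s)^s\ge n^{s/4}$ and $L\ge s\log n$, so $H_s\ge\mu s$. Lemma~\ref{lem:choose} gives an $s$ with
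\begin{align*}
\xi_s\ge c\min\big\{r,\ \sqrt{r\alpha b\log n},\ ab\sqrt{L\log n}\big\}.
\end{align*}
The last term is the smallest, because $a\le\alpha$ and $\alpha b\log n\le\alpha bL\le r$. Now apply Lemma~\ref{lem:packing}, which also covers the restricted class of datasets.
\end{proof}

The final sentence of the theorem shows that the spectral assumption of \cite{gsyz23}, with any $\eta\le r/4$, does not improve the rate. Part 1 also applies to asymmetric attention, which \cite{gsyz23} left open. Stack $Q,K\in\R^{n\times d}$ into a dataset $X$ with $2n$ rows. The upper right block of $B$ then estimates $QK^\top$, and Lemma~\ref{lem:error} does not require symmetry.

\section{TECHNIQUE OVERVIEW}\label{sec:tech}

We describe the second branch, with $r=1$. The task is to estimate $A\in\cK_1$ entrywise to accuracy about $\theta^{-1/2}$ with a $\theta$-stable algorithm.

\paragraph{A list of candidate rows.}
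Every row of $A$ lies in the ellipsoid $A^{1/2}B_2$, which has a small $\ell_\infty$-cover. So we look for a public ellipsoid that nearly contains it. One exponential mechanism is too coarse for this. It finds an ellipsoid that works for some $A'$ whose nuclear distance $T$ from $A$ may still be large. However, $\|A^{1/2}-A'^{1/2}\|_F^2\le T$, and we show that such a difference can be absorbed by a correction whose description length is proportional to $T$. The next round therefore has fewer candidates and halves the distance. After $O(\log n)$ rounds we have a public list that approximates every row.

\paragraph{Matching all rows at once.}
Selecting from the list once per row would cost a power of $n$ by composition. Instead we sample a single \emph{program}, which is a finite sequence of edits to a matrix. Its probability decreases with its length and with a loss. Appending a fixed edit is an injective map on programs, so a sampled program is unlikely to admit an edit that greatly reduces the loss. The union bound in this argument is over edits, and we never count programs.

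The loss splits the error into a part measured by rows, a part measured by columns, and a part measured in nuclear norm. The last part makes the mechanism stable. If no sparse rank-one edit helps much, then this part is exactly zero. If no overwrite of a row or column helps much, then the other two parts are entrywise small.

\paragraph{The lower bound.}
We hide a set of at most $s$ positions in the first row of $A$ and use a packing argument \cite{ht10}. A larger $s$ lets privacy conceal a stronger signal, while the bound on column norms permits only a weaker one. Optimizing over $s$ gives all three terms of $\cR$.

\section{CONCLUSION}\label{sec:conclusion}

We have determined the minimax error of private attention up to a factor $O(\log^{5/2}n)$ for all $0\le\delta\le\epsilon^2$, and up to a constant in the range of Part 3 of Theorem~\ref{thm:main}. Two questions remain. The first is the exact power of $\log n$ outside that range. The second is whether the rate $\sqrt{r\alpha\beta/\epsilon}$ can be reached in polynomial time, since both of our stages search exponentially large sets.

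\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
Appendix~\ref{app:error} converts logit error to attention error. Appendices~\ref{app:list} and~\ref{app:match} analyze the two stages of the new algorithm. Appendix~\ref{app:noise} treats the additive-noise branches, and Appendix~\ref{app:lower} proves the lower bound.

\section{FROM LOGIT ERROR TO ATTENTION ERROR}\label{app:error}

\begin{lemma}\label{lem:error}
Let $A,B\in\R^{n\times n}$ have entries in $[-r,r]$, and let $\rho:=\dist(\Att(A),\Att(B))$.
\begin{itemize}
\item {\bf Part 1.} $\rho\le2\kappa_f\|A-B\|_\infty$.
\item {\bf Part 2.} If $r\le1$, then $e^{-2}\rho/n\le\|\Att(A)-\Att(B)\|_\infty\le e^2\rho/n$.
\end{itemize}
\end{lemma}
\begin{proof}
The derivative of $\log f(z)$ is $1$ or $\tanh z$, so $\log f$ is $\kappa_f$-Lipschitz on $[-r,r]$. Hence corresponding entries of $f(A)$ and $f(B)$ agree within a factor $\exp(\kappa_f\|A-B\|_\infty)$, and so do the row sums. This proves Part 1. If $r\le1$, all entries of $\Att(A)$ and $\Att(B)$ lie in $[e^{-2}/n,e^2/n]$. Part 2 follows from the mean value theorem for $\log$.
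\end{proof}

\section{A PRIVATE LIST OF CANDIDATE ROWS}\label{app:list}

Section~\ref{app:sketch} builds the candidate sets, and Section~\ref{app:refine} selects from them.

\subsection{Short Descriptions of Small Ellipsoids}\label{app:sketch}

\begin{lemma}\label{lem:sketch}
There is an absolute constant $C_0$ such that, for all $\zeta\in[1/n,1]$ and $T>0$, some finite family $\cF_T$ of matrices with $n$ rows has the following properties.
\begin{itemize}
\item {\bf Part 1.} $\log|\cF_T|\le C_0T\log^2(2n)/\zeta^2$, and every row of every $Y\in\cF_T$ has norm at most $6$.
\item {\bf Part 2.} If $\Delta\in\R^{n\times n}$ has rows of norm at most $2$ and $\|\Delta\|_F^2\le T$, then some $Y\in\cF_T$ satisfies $\|\Delta^\top v\|_2\le\|Y^\top v\|_2+\zeta\|v\|_1$ for all $v\in\R^n$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $j$ range over the integers $j\ge0$ with $\rho_j:=2^{1-j}>\zeta$. For a large absolute constant $C_1$, put
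\begin{align*}
k_j:=\lceil C_1\rho_j^2\log(2n)/\zeta^2\rceil\le2C_1\rho_j^2\log(2n)/\zeta^2,\qquad k:=\sum_jk_j,\qquad\omega:=\zeta/\sqrt k.
\end{align*}
Let $\cF_T$ consist of all $n\times k$ matrices with entries in $\frac\omega2\mathbb Z$, rows of norm at most $6$, and at most $m:=8C_1T\log(2n)/\zeta^2$ nonzero entries.

{\bf Proof of Part 1.} A nonzero entry has $nk$ possible positions and at most $24/\omega$ possible values. So $|\cF_T|\le(1+24nk/\omega)^m$. Both $k$ and $1/\omega$ are bounded by a fixed polynomial in $n$, because $\zeta\ge1/n$.

{\bf Proof of Part 2.} Let $S_j:=\{i:\rho_j/2<\|\Delta_{i,*}\|_2\le\rho_j\}$. Rows that belong to no $S_j$ have norm at most $\zeta$. Let $\Delta_j$ be $\Delta$ with the rows outside $S_j$ set to zero.

Apply Fact~\ref{fac:dev} to $\mathcal T=\{\Delta_j^\top v:\|v\|_1\le1\}$, for which $\E\sup_{x\in\mathcal T}|\langle g,x\rangle|\le\rho_j\sqrt{2\log(2n)}$. If $C_1$ is large enough, some realization of $U_j=\Delta_jG^\top/\sqrt{k_j}\in\R^{n\times k_j}$ satisfies
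\begin{align*}
\big|\|U_j^\top v\|_2-\|\Delta_j^\top v\|_2\big|\le\tfrac\zeta2\|v_{S_j}\|_1\qquad\text{for all }v.
\end{align*}
Here we used that the left side depends only on $v_{S_j}$. Round the entries of $U_j$ to the nearest multiples of $\omega$, and call the result $V_j$. Zero rows stay zero, and each other row moves by at most $\zeta/2$. Hence
\begin{align}\label{eq:V}
\big|\|V_j^\top v\|_2-\|\Delta_j^\top v\|_2\big|\le\zeta\|v_{S_j}\|_1.
\end{align}
Taking $v$ to be a basis vector shows that the rows of $V_j$ have norm at most $\rho_j+\zeta\le2\rho_j$.

Let $Y$ be the horizontal concatenation of the blocks $3V_j/\rho_j$. Its entries lie in $\frac\omega2\mathbb Z$. The sets $S_j$ are disjoint, so its rows have norm at most $6$. Since $\sum_j|S_j|\rho_j^2\le4T$, it has at most $\sum_j|S_j|k_j\le m$ nonzero entries. Thus $Y\in\cF_T$. Finally,
\begin{align*}
\|\Delta^\top v\|_2-\zeta\|v\|_1\le\sum_j\|V_j^\top v\|_2\le\Big(\sum_j\rho_j^2\Big)^{1/2}\Big(\sum_j\frac{\|V_j^\top v\|_2^2}{\rho_j^2}\Big)^{1/2}\le\|Y^\top v\|_2,
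\end{align*}
where the first step uses the triangle inequality, \eqref{eq:V} and the bound on the remaining rows, the second is Cauchy--Schwarz, and the third uses $\sum_j\rho_j^2\le16/3<9$.
\end{proof}

\subsection{Successive Refinement}\label{app:refine}

\begin{definition}
For $A\in\cK_1$ and a seminorm $h$ on $\R^n$, let
\begin{align*}
\gap(A,h):=\min\big\{\|A-A'\|_*\ :\ A'\in\cK_1,\ \|A'^{1/2}v\|_2\le h(v)\text{ for all }v\big\}.
\end{align*}
\end{definition}
The feasible set is compact, contains $0$, and does not depend on $A$. So $\gap(\cdot,h)$ is $1$-Lipschitz in nuclear norm.

\begin{theorem}\label{thm:list}
For $0<\theta\le n$, there is an algorithm $\textsc{RowList}(A,\theta)$ that maps $A\in\cK_1$ to a finite nonempty set $\cC\subset\R^n$ and has the following properties.
\begin{itemize}
\item {\bf Part 1.} It is $\theta$-stable, and $\log|\cC|\le C\theta/\ell^2$ always.
\item {\bf Part 2.} With probability at least $1-\gamma/2$, every row of $A$ is within $\ell_\infty$-distance $C\ell^{5/2}/\sqrt\theta$ of $\cC$.
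\end{itemize}
\end{theorem}
\begin{proof}
Define $\zeta>0$ by $\zeta^2:=12(C_0+1)\ell^3/\theta$, so that $\zeta^2\ge1/n$. If $\zeta>1$, the set $\cC=\{0\}$ has both properties. Otherwise let $T_t:=n2^{-t}$, and let $J$ be the least integer with $T_J\le\zeta^2$. Then $1\le J\le2\log_2n+1\le\min\{2n,3\ell\}$.

The algorithm starts with $h_0=0$. In round $t=1,\dots,J$, each $Y\in\cF_{T_{t-1}}$ defines a seminorm
\begin{align*}
h^Y(v):=h_{t-1}(v)+\|Y^\top v\|_2+\zeta\|v\|_1.
\end{align*}
Sample $Y_t\in\cF_{T_{t-1}}$ with probability proportional to $\exp(-\frac\theta{2J}\gap(A,h^{Y_t}))$, and set $h_t:=h^{Y_t}$. At the end, form $\overline Y:=\sqrt J\,[Y_1,\dots,Y_J]$, whose rows have norm at most $6J$. Output the centers $\cC$ of a smallest cover of $\overline YB_2$ by translates of $J\zeta B_\infty$.

{\bf Proof of Part 1.} Each round is $(\theta/J)$-stable by Fact~\ref{fac:em}. Fact~\ref{fac:sud} gives $\log|\cC|\le C\ell/\zeta^2\le C\theta/\ell^2$.

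{\bf Proof of Part 2.} Suppose that $\gap(A,h)\le T$, with minimizer $A'$. The symmetric matrix $\Delta:=A^{1/2}-A'^{1/2}$ has rows of norm at most $2$, since $A,A'\in\cK_1$. By Fact~\ref{fac:ps} and the triangle inequality,
\begin{align}\label{eq:residual}
\|\Delta\|_F^2\le T\qquad\text{and}\qquad\|A^{1/2}v\|_2\le h(v)+\|\Delta v\|_2\quad\text{for all }v.
\end{align}

We show by induction that $\gap(A,h_t)\le T_t$. For $t=0$, the gap is $\mathrm{tr}(A)\le n$. Assume the bound for $t-1$. By \eqref{eq:residual} and Lemma~\ref{lem:sketch}, some $Y\in\cF_{T_{t-1}}$ satisfies $\|A^{1/2}v\|_2\le h^Y(v)$ for all $v$. This $Y$ has $\gap(A,h^Y)=0$. Therefore, except with probability $e^{-\ell}$,
\begin{align*}
\gap(A,h_t)\le\frac{2J}\theta\Big(\frac{C_0T_{t-1}\ell^2}{\zeta^2}+\ell\Big)\le\frac{6(C_0+1)\ell^3}{\theta\zeta^2}\,T_{t-1}=T_t,
\end{align*}
where the first step is Fact~\ref{fac:em}, the second uses $J\le3\ell$ and $T_{t-1}>\zeta^2$, and the third is the definition of $\zeta$. The total failure probability is at most $Je^{-\ell}\le\gamma/2$.

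If no round fails, then \eqref{eq:residual} holds with $h=h_J$ and $T=\zeta^2$. For every $i$ and $v$,
\begin{align*}
\langle A_{i,*},v\rangle\le\|A^{1/2}v\|_2\le h_J(v)+\zeta\|v\|_1\le\|\overline Y^\top v\|_2+(J+1)\zeta\|v\|_1,
\end{align*}
where the first step uses Cauchy--Schwarz and $A_{i,i}\le1$, and the last uses Cauchy--Schwarz over the $J$ rounds. The right side is the support function of the compact convex set $\overline YB_2+(J+1)\zeta B_\infty$, so this set contains $A_{i,*}$. Hence $A_{i,*}$ is within $(2J+1)\zeta\le C\ell^{5/2}/\sqrt\theta$ of $\cC$.
\end{proof}

\section{MATCHING ALL ROWS AT ONCE}\label{app:match}

This section proves the following theorem. Section~\ref{app:mech} defines the mechanism, Section~\ref{app:local} shows that its output is nearly a local optimum, and Section~\ref{app:acc} deduces accuracy.

\begin{theorem}\label{thm:match}
Let $\theta>0$, and let $\cC\subset\R^n$ be a fixed finite nonempty set. There is an algorithm $\textsc{MatchRows}(A,\cC,\theta)$ on symmetric matrices $A\in\R^{n\times n}$ with the following properties.
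\begin{itemize}
\item {\bf Part 1.} It is $\theta$-stable.
\item {\bf Part 2.} If every row of $A$ is within $\ell_\infty$-distance $\xi$ of $\cC$, then with probability at least $1-\gamma/2$ the output $M$ satisfies
\begin{align*}
\|A-M\|_\infty\le6\xi+\frac{C\ell^{3/2}\sqrt{\log|\cC|+\ell}}{\theta}.
\end{align*}
\end{itemize}
\end{theorem}

\subsection{The Mechanism}\label{app:mech}

Set $p:=\ell$ and $\lambda:=\theta^2/(300^2\ell^3)$. Since $p\ge\log n$, every $x\in\R^n$ has $\|x\|_\infty\le\|x\|_p\le3\|x\|_\infty$.

\begin{definition}[Loss]
For $n\times n$ matrices, let $\phi(E):=\lambda\sum_{i=1}^n\|E_{i,*}\|_p^2$ and
\begin{align}\label{eq:F}
F(Z):=\min_{E+G+N=Z}\Big\{\phi(E)+\phi(G^\top)+\frac\theta2\|N\|_*\Big\}.
\end{align}
\end{definition}
The minimum is attained because the objective is continuous and coercive. A change in $Z$ can be absorbed into $N$, so $|F(Z)-F(Z')|\le\frac\theta2\|Z-Z'\|_*$.

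For each nonempty $S\subseteq[n]$, fix a $\frac12$-net $\mathcal N_S$ of the unit vectors supported on $S$, with $|\mathcal N_S|\le5^{|S|}$.

\begin{definition}[Edits and programs]
An \emph{edit} $I$ is one of the following operations on an $n\times n$ matrix. Each has a length $|I|$.
\begin{itemize}
\item Overwrite one row, or one column, with a vector from $\cC$. The length is $\log(8n|\cC|)$.
\item Add $W$, or add $W^\top$, where $W=\sqrt{s/\lambda}\,xy^\top$. Here $s\in[n]$, $x\in\mathcal N_S$ for some $S$ of size $s$, and $y\in\{-1,0,1\}^n$ has exactly $s$ nonzero entries. The length is $s\log(100n^2)\le2s\ell$.
\end{itemize}
A \emph{program} $w$ is a finite, possibly empty, sequence of edits. Its length $|w|$ is the sum of their lengths, and $M_w$ is the result of applying them in order to the zero matrix. We write $wI$ for $w$ followed by $I$.
\end{definition}

There are $2n|\cC|$ overwrites, and at most $2(5n)^s(2n)^s$ additions with parameter $s$. Thus
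\begin{align}\label{eq:kraft}
\sum_Ie^{-|I|}\le\frac14+2\sum_{s\ge1}10^{-s}<\frac12,\qquad\text{and so}\qquad\sum_we^{-|w|}\le2.
\end{align}
The algorithm $\textsc{MatchRows}$ samples a program from the distribution
\begin{align*}
q(w)\ \propto\ \exp\big(-|w|-F(A-M_w)\big)
\end{align*}
and outputs $M_w$.

\subsection{Local Optimality}\label{app:local}

Call a program $w$ \emph{settled} if
\begin{align}\label{eq:settled}
F(A-M_{wI})\ge F(A-M_w)-2|I|-\ell\qquad\text{for every edit }I.
\end{align}

\begin{lemma}\label{lem:settled}
A program drawn from $q$ is settled with probability at least $1-\gamma/2$.
\end{lemma}
\begin{proof}
Fix $I$. If $w$ violates \eqref{eq:settled} for this edit, then $q(w)\le e^{-|I|-\ell}q(wI)$. The map $w\mapsto wI$ is injective, so these programs have total probability at most $e^{-|I|-\ell}$. Summing over $I$ with \eqref{eq:kraft} gives at most $e^{-\ell}/2\le\gamma/2$.
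\end{proof}

\begin{lemma}\label{lem:N}
Let $w$ be settled, and let $(E,G,N)$ attain the minimum in \eqref{eq:F} for $Z=A-M_w$. Then $N=0$.
\end{lemma}
\begin{proof}
Let $\Gamma:=\nabla\phi(E)$. Any matrix can be moved between $E$ and $G$, so by optimality $\Gamma$ is also the gradient of $G\mapsto\phi(G^\top)$ at $G$. We will show that $\|\Gamma\|<\theta/2$.

{\bf Sparse vectors.} Let $I$ add $W=\sqrt{s/\lambda}\,xy^\top$. Then $\phi(W)=s\|y\|_p^2\le9s$. The triple $(E-W,G,N)$ is feasible for $A-M_{wI}$, so Fact~\ref{fac:smooth}, applied to each row, gives
\begin{align*}
F(A-M_{wI})\le F(A-M_w)-\langle\Gamma,W\rangle+9s\ell.
\end{align*}
Since $2|I|+\ell\le5s\ell$, condition \eqref{eq:settled} yields $\langle\Gamma,W\rangle\le14s\ell$. In other words, $x^\top\Gamma y\le14\ell\sqrt{\lambda s}$.

Passing from the net to all unit vectors supported on $S$ costs a factor of $2$. Every $s$-sparse vector in $B_\infty$ is a convex combination of the allowed vectors $y$. Therefore
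\begin{align}\label{eq:sparse}
|x^\top\Gamma y|\le28\ell\sqrt{\lambda s}\,\|x\|_2\|y\|_\infty\qquad\text{for all $s$-sparse }x,y.
\end{align}
The edits that add $W^\top$, with the triple $(E,G-W^\top,N)$, give \eqref{eq:sparse} for $\Gamma^\top$ in the same way.

{\bf All vectors.} We use a dyadic decomposition, in the spirit of \cite{bl06}. Let $x,y$ be unit vectors. Rank the coordinates of $y$ by decreasing magnitude. For $0\le j\le\log_2n$, let $y^{(j)}$ keep those with rank in $[2^j,2^{j+1})$. There are at least $2^{j-1}$ ranks in $(2^{j-1},2^j]$, and the corresponding coordinates have magnitude at least $\|y^{(j)}\|_\infty$. These ranges are disjoint, so $\sum_j2^j\|y^{(j)}\|_\infty^2\le2$. By Cauchy--Schwarz,
\begin{align*}
\sum_j2^{(j+1)/2}\|y^{(j)}\|_\infty\le2\sqrt{\log_2(2n)}.
\end{align*}
Decompose $x$ in the same way, using its own ranking. Then
\begin{align*}
x^\top\Gamma y=\sum_j\Big(\sum_{i\le j}x^{(i)}\Big)^\top\Gamma\,y^{(j)}+\sum_j\Big(\sum_{i<j}y^{(i)}\Big)^\top\Gamma^\top x^{(j)}.
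\end{align*}
All vectors in the $j$-th terms are $\min\{n,2^{j+1}\}$-sparse, and the partial sums have norm at most $1$. Applying \eqref{eq:sparse} to $\Gamma$ and $\Gamma^\top$ gives
\begin{align*}
\|\Gamma\|\le112\,\ell\sqrt{\lambda\log_2(2n)}\le140\,\ell^{3/2}\sqrt\lambda<\theta/2.
\end{align*}

{\bf The nuclear part.} Consider the feasible triples $(E+tN,G,(1-t)N)$ for $t\in[0,1]$. The right derivative of the objective at $t=0$ is
\begin{align*}
\langle\Gamma,N\rangle-\tfrac\theta2\|N\|_*\le\big(\|\Gamma\|-\tfrac\theta2\big)\|N\|_*.
\end{align*}
By optimality it is nonnegative, which forces $N=0$.
\end{proof}

\subsection{Accuracy}\label{app:acc}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Part 1 follows from Fact~\ref{fac:em}, \eqref{eq:kraft} and the Lipschitz property of $F$.

For Part 2, by Lemma~\ref{lem:settled} we may assume that $w$ is settled. By Lemma~\ref{lem:N}, an optimal decomposition has the form $A-M_w=E+G$. Fix $i$, and choose $z\in\cC$ with $\|A_{i,*}-z\|_\infty\le\xi$. Let $I$ overwrite row $i$ with $z$.

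Let $E'$ be $E$ with row $i$ replaced by $A_{i,*}-z$, and let $G'$ be $G$ with row $i$ replaced by zero. Then $A-M_{wI}=E'+G'$. No column of $G'$ has larger $p$-norm than the same column of $G$. Hence
\begin{align*}
F(A-M_{wI})\le F(A-M_w)-\lambda\|E_{i,*}\|_p^2+9\lambda\xi^2.
\end{align*}
Together with \eqref{eq:settled}, this gives
\begin{align*}
\|E_{i,*}\|_\infty\le\|E_{i,*}\|_p\le3\xi+\sqrt{\frac{2\log(8n|\cC|)+\ell}{\lambda}}.
\end{align*}
Since $A$ is symmetric, its columns are also within $\xi$ of $\cC$. Overwriting a column, with the roles of $E$ and $G$ exchanged, gives the same bound for every column of $G$. Add the two bounds and substitute the value of $\lambda$.
\end{proof}

\section{ANALYSIS OF THE ADDITIVE-NOISE MECHANISMS}\label{app:noise}

The mechanisms in this section are adapted from \cite{dttz14,kkmm13,dn25}. We prove the entrywise bounds that we need.

\subsection{Approximate Privacy}

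\begin{lemma}\label{lem:approx}
For $\delta>0$, there is an $(\epsilon,\delta)$-DP algorithm whose output satisfies $\|\wh A-XX^\top\|_\infty\le Cab\sqrt{L\ell}$ with probability at least $1-\gamma$.
\end{lemma}
\begin{proof}
{\bf The case $a=\alpha$.} Add independent Gaussian noise of standard deviation $4\alpha b\sqrt L$ to the entries of $A=XX^\top$. Privacy follows from Facts~\ref{fac:sens} and~\ref{fac:gauss}, and accuracy from a union bound.

{\bf The case $a=\sqrt r$.} Let $\sigma:=2b\sqrt L$. If $\sigma^2\ell>r$, output $0$, whose error is at most $r\le\sigma\sqrt{r\ell}$. Otherwise let $k:=\lceil r/\sigma^2\rceil$, so that $k\ge\ell$ and $k\sigma^2\le2r$. Draw $R$ uniformly from $\{\pm k^{-1/2}\}^{d\times k}$ and a standard Gaussian $Z\in\R^{n\times k}$. Set
\begin{align*}
Y:=XR+\sigma Z,\qquad\wh A:=YY^\top-k\sigma^2I.
\end{align*}
The rows of $R$ are unit vectors. So for each fixed $R$, the map $X\mapsto XR$ has Frobenius sensitivity at most $\beta$, and Fact~\ref{fac:gauss} gives privacy.

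The columns of $\sqrt kY$ are independent and centered, with covariance $A+k\sigma^2I$. Their entries are sub-Gaussian with variance proxy $r+k\sigma^2\le3r$. A product of two such entries is sub-exponential with norm $O(r)$. Bernstein's inequality and a union bound give, with probability at least $1-\gamma$,
\begin{align*}
\|\wh A-A\|_\infty\le Cr\big(\sqrt{\ell/k}+\ell/k\big)\le C\sigma\sqrt{r\ell}.\tag*{\qedhere}
\end{align*}
\end{proof}

\subsection{Pure Privacy}

\begin{lemma}\label{lem:nuclear}
Let $k\le n$, and let $Z\in\R^{n\times k}$ have density proportional to $\exp(-\|Z\|_*/\nu)$. Then every entry of $Z$ has mean zero and variance at most $3n\nu^2$.
\end{lemma}
\begin{proof}
By scaling, take $\nu=1$. Let $Z=U\diag(s_i)V^\top$ be a thin singular value decomposition. The nuclear norm is Lipschitz, with gradient $UV^\top$ almost everywhere. So integration by parts gives $\E\langle\Psi(Z),UV^\top\rangle=\E\operatorname{div}\Psi(Z)$ for every polynomial vector field $\Psi$.

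The fields $Z$ and $ZZ^\top Z$ have divergences $nk$ and $(n+k+1)\|Z\|_F^2$. Hence $\E\sum_is_i=nk$ and $\E\sum_is_i^3=(n+k+1)\E\sum_is_i^2$. By Cauchy--Schwarz, $(\E\sum_is_i^2)^2\le\E\sum_is_i\cdot\E\sum_is_i^3$, and so $\E\|Z\|_F^2\le nk(n+k+1)$. The law of $Z$ is invariant under signed permutations of rows and of columns, so the entries are centered and have equal variances.
\end{proof}

\begin{lemma}\label{lem:pure}
There is an $(\epsilon,0)$-DP algorithm whose output satisfies $\|\wh A-XX^\top\|_\infty\le Cab\sqrt n\,\ell$ with probability at least $1-\gamma$.
\end{lemma}
\begin{proof}
Let $m$ be the least odd integer above $16\ell$, and let $\epsilon':=\epsilon/m$. It suffices to give an $(\epsilon',0)$-DP estimator whose root mean square error in each entry is at most $Ca\beta\sqrt n/\epsilon'$. Indeed, run it $m$ times and take the entrywise median. In a given entry, each run is within twice this bound with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-m/8}\le\gamma/n^2$.

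{\bf The case $a=\alpha$.} Output $XX^\top+Z$, where $Z$ is as in Lemma~\ref{lem:nuclear} with $k=n$ and $\nu=2\alpha\beta/\epsilon'$. Privacy follows from Fact~\ref{fac:sens}.

{\bf The case $a=\sqrt r$.} Let $\nu:=2\beta/\epsilon'$ and $\sigma^2:=3n\nu^2$. If $\sigma^2>r$, output $0$, whose error is at most $\sigma\sqrt r$. Otherwise let $k:=\lceil r/\sigma^2\rceil$. Let the rows of $R\in\R^{d\times k}$ be independent, uniformly random signed basis vectors \cite{ccf02}. Let $Z_1,Z_2\in\R^{n\times k}$ have independent columns with density proportional to $\exp(-\|z\|_2/\nu)$. Output $(XR+Z_1)(XR+Z_2)^\top$.

For fixed $R$, passing to a neighbor changes one column of $XR$ by at most $\beta$. So each factor is $(\epsilon'/2,0)$-DP.

For rows $u,v$ of $X$, the variable $\langle R^\top u,R^\top v\rangle$ has mean $\langle u,v\rangle$ and variance
\begin{align*}
\frac1k\sum_{s\ne t}\big(u_s^2v_t^2+u_sv_su_tv_t\big)\le\frac{2r^2}k.
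\end{align*}
By Lemma~\ref{lem:nuclear} with one column, the entries of $Z_1$ and $Z_2$ have variance at most $\sigma^2$. So the entries of $XRZ_2^\top$ and $Z_1(XR)^\top$ have second moment at most $r\sigma^2$, and those of $Z_1Z_2^\top$ at most $k\sigma^4$. Each of these four bounds is at most $2r\sigma^2$.
\end{proof}

\section{THE LOWER BOUND}\label{app:lower}

For an integer $1\le s\le n-1$, let $\cS_s$ be the family of subsets of $\{2,\dots,n\}$ of size at most $s$, including the empty set. Define
\begin{align*}
H_s:=\min\{\log|\cS_s|,L\},\qquad\xi_s:=\frac1{100}\min\Big\{r,\ \frac{r\alpha}{a\sqrt s},\ \frac{abH_s}{\sqrt s}\Big\}.
\end{align*}

\subsection{A Sparse Packing}

\begin{lemma}\label{lem:packing}
Assume the following.
\begin{itemize}
\item {\bf Requirement 1.} $\cM$ is $(\epsilon,\delta)$-DP, with $\epsilon\le0.1$ and $0\le\delta\le\epsilon^2$.
\item {\bf Requirement 2.} Either $f=\exp$ or $d\ge3n\lceil r/\alpha^2\rceil$.
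\end{itemize}
Then some $X\in\cX$ has $\Pr[\dist(\cM(X),\Att(XX^\top))\ge\kappa_f\xi_s/200]>1/3$. If $r\le1$, the same statement holds for the event $\|\cM(X)-\Att(XX^\top)\|_\infty\ge\kappa_f\xi_s/(200n)$. If $d\ge3n\lceil r/\alpha^2\rceil$, these conclusions hold with $\cX$ restricted to datasets with $XX^\top\succeq\frac r4I$.
\end{lemma}
\begin{proof}
We drop the subscript $s$, and write $e_i$ for the standard basis vectors.

{\bf The datasets.} Put
\begin{align*}
m:=\Big\lceil\frac{4\xi\sqrt s}{a\alpha}\Big\rceil,\qquad y:=\frac{2\xi}{ma}.
\end{align*}
Since $r/a^2=\max\{1,r/\alpha^2\}\in[1,d]$, we have $m\le\lceil0.04\,r/a^2\rceil\le r/a^2\le d$. For $S\in\cS$, let $X^S$ have $m$ columns equal to $\frac a2e_1+y{\bf 1}_S$, and let its other columns be zero.

The choice of $m$ gives $y\sqrt s\le\alpha/2$, so the columns have norm at most $\alpha$. Also $y\le a/2$: this follows from the previous bound if $a=\alpha$, and from $\xi\le r/100$ if $a=\sqrt r$. So each row has squared norm at most $ma^2/4\le r/4$, and $X^S\in\cX$. For $j\ge2$, the $(1,j)$ entry of the Gram matrix is $\xi$ if $j\in S$ and $0$ otherwise. The $(1,1)$ entry does not depend on $S$.

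Let $u:=\lceil r/\alpha^2\rceil\ge m$. If $d\ge3nu$, we also fill $2nu$ of the zero columns, in the same way for every $S$. We use $u$ copies of $\sqrt{r/(4u)}\,e_i$ for each $i\in[n]$, and $nu$ copies of $\sqrt{r/(4nu)}\,{\bf 1}_n$. These columns have norm at most $\alpha$, and they add $\frac r4(I+{\bf 1}_n{\bf 1}_n^\top)$ to the Gram matrix. The datasets remain in $\cX$ and now satisfy $XX^\top\succeq\frac r4I$.

{\bf Separation.} Let $P^S$ be the attention matrix of $X^S$. Let $j$ lie in exactly one of $S$ and $S'$. If $f=\exp$, then $\log(P^S_{1,j}/P^S_{1,1})$ and $\log(P^{S'}_{1,j}/P^{S'}_{1,1})$ differ by $\xi$. If $f=\cosh$, they differ by
\begin{align*}
\log\cosh(r/4+\xi)-\log\cosh(r/4)\ge\xi\tanh(r/4)\ge\kappa_f\xi/5.
\end{align*}
In both cases $\dist(P^S,P^{S'})\ge\kappa_f\xi/10$. If $r\le1$, Lemma~\ref{lem:error} also gives $\|P^S-P^{S'}\|_\infty\ge\kappa_f\xi/(10e^2n)$. Fix either error measure, and let $O_S$ be the set of outputs whose error from $P^S$ is below the stated threshold. The sets $O_S$ are pairwise disjoint.

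{\bf Group privacy.} Move from $X^\emptyset$ to $X^S$ one column at a time, along straight segments, in steps of length at most $\beta$. The bounds above on rows, columns and the spectrum hold along the whole path. The number of steps is at most
\begin{align*}
t:=m\Big\lceil\frac{y\sqrt s}\beta\Big\rceil\le1+\frac{4\xi\sqrt s}{a\alpha}+\frac{2\xi\sqrt s}{a\beta}\le1+\frac{10\xi\sqrt s}{a\beta}\le1+\frac H{10\epsilon},
\end{align*}
where the second inequality uses $\beta\le2\alpha$ and the third uses the definition of $\xi$.

Suppose that $\Pr[\cM(X^S)\in O_S]\ge2/3$ for all $S$. By disjointness, some $S\ne\emptyset$ has $\Pr[\cM(X^\emptyset)\in O_S]\le1/(3(|\cS|-1))$. Applying the privacy inequality along the path gives
\begin{align*}
\frac23\le\frac{e^{t\epsilon}}{3(|\cS|-1)}+e^{t\epsilon}t\delta.
\end{align*}
We have $t\epsilon\le0.1+0.1H$. Since $H\le\log|\cS|$ and $|\cS|\ge2$, the first term is at most $e^{0.1}2^{0.1}/3<0.4$. The second term vanishes if $\delta=0$. Otherwise, using $H\le L$ and $\delta\le\epsilon^2\le0.01$, it is at most
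\begin{align*}
e^{0.1}\big(\delta^{0.9}+0.1\,L\,\delta^{0.4}\big)<0.2.
\end{align*}
The two terms sum to less than $2/3$, which is a contradiction.
\end{proof}

\subsection{Choosing the Sparsity}

\begin{lemma}\label{lem:choose}
Let $\mu>0$, and let $1\le s_0\le n-1$ be an integer such that $H_s\ge\mu s$ for all $1\le s\le s_0$. Then some $s\le s_0$ satisfies
\begin{align*}
100\,\xi_s\ge\min\big\{r,\ \sqrt{r\alpha b\mu/2},\ ab\mu\sqrt{s_0}\big\}.
\end{align*}
\end{lemma}
\begin{proof}
For $s\le s_0$ we have $100\,\xi_s\ge\min\{r,\ r\alpha/(a\sqrt s),\ ab\mu\sqrt s\}$. The last two terms are equal at $s_*:=r\alpha/(a^2b\mu)$.

If $s_*<1$, take $s=1$. Then $ab\mu>r\alpha/a\ge r$, so the minimum is $r$. Otherwise take $s=\min\{\lfloor s_*\rfloor,s_0\}$. Since $s\le s_*$ and $\lfloor s_*\rfloor\ge s_*/2$,
\begin{align*}
\frac{r\alpha}{a\sqrt s}\ge ab\mu\sqrt s\ge\min\big\{\sqrt{r\alpha b\mu/2},\ ab\mu\sqrt{s_0}\big\}.\tag*{\qedhere}
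\end{align*}
\end{proof}

\end{document}
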